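# BEYOND ORACLE ROUTING IN DISTILLATION FROM PARTIALLY EXPERT TEACHERS: A FISHER-INFORMATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partially expert teacher is accurate outside an unknown set $B$ of inputs and arbitrary on $B$. Selective distillation tries to imitate an oracle that uses labels on $B$ and the teacher elsewhere. We show that a student that does not know $B$ can beat this oracle by a polynomial factor in the dimension. We consider realizable, locally smooth students with a pilot estimate and a sample size polynomial in the smoothness bound.

Let $\Gamma$ be the share of the student's Fisher information carried by $B$. For a teacher that is exact outside $B$, oracle routing has excess risk of order $\tau/n$, where $\tau=\operatorname{tr}\Gamma$. Up to logarithmic factors and an additive $1/n$, we attain $\operatorname{tr}(\Gamma^2)/n\le\tau\gamma/n$, where $\gamma\le1$ measures how strongly the inputs in $B$ influence one another. In polynomial time we attain $\tau\sqrt\gamma/n$. In the linearized problem, the first rate is minimax optimal up to logarithms, and the second is matched by a low-degree lower bound when $\gamma=\tau^{-s}$ with $0<s<1/2$.

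## 1 INTRODUCTION

In Knowledge Distillation (KD) (Hinton et al., 2015), an accurate teacher removes the noise of one-hot labels, while an inaccurate one introduces bias. Anonymous (2027) studies *partially expert teachers* (PETs), which do each on a different part of the input space. That work derives the per-sample choice between teacher and label that minimizes an SGD error bound. The choice depends on the unknown Bayes Class Probabilities (BCPs), so it is approximated using the teacher's uncertainty.

This leaves open how much a PET is worth to a student that does not know where the teacher is right. Oracle routing is a natural guess for the answer. However, routing uses a correct teacher prediction only to replace one label. A correct prediction is also an exact equation for the student's parameters, and so it can reduce the effect of label noise at other inputs.

Using these equations is difficult for two reasons. The student does not know which of them hold. Moreover, the non-expert inputs may dominate some directions of parameter space, and then no robust fit to the teacher alone can succeed. We show how to combine the two sources without assuming a shape for the non-expert set or a model for the teacher's errors.

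**Contributions** For realizable, locally smooth students with a pilot estimate and polynomially many samples, we prove two upper bounds. We complement them with lower bounds.

- **A second-order risk bound.** Routing pays the sum of the eigenvalues of $\Gamma$, which lie in $[0,1]$. An inefficient estimator pays the sum of their *squares*, up to logarithms. It also pays a constant times the teacher's KL error outside $B$ (Theorem 1).
- **A polynomial-time method.** A spectral method improves on routing by the factor $\sqrt\gamma$, up to logarithms. It pays $O(d)$ times the teacher's error outside $B$, where $d$ is the number of parameters (Theorem 2).
- **Lower bounds for the linearized problem.** The first rate cannot be improved in the worst case, apart from logarithms (Proposition 3). For $\gamma=\tau^{-s}$ with $0<s<1/2$, low-degree polynomials cannot substantially improve the second (Theorem 3).

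## 2 RELATED WORKS

**Theory of KD** Menon et al. (2021) explain soft labels by variance reduction. Safaryan et al. (2023), Morad et al. (2026) and Xie et al. (2026) quantify this effect for SGD. The closest work, Anonymous (2027), lets the supervision source depend on the input. In these analyses, each label used contributes its own gradient variance. Our rates fall below the sum of those contributions over $B$.

**Untrusted Predictions** Zhou (2026) gives minimax rates for regression assisted by a predictor that is globally close to the truth, and Bastani (2021) treats proxies with a sparse parameter bias. Our teacher need satisfy neither condition. Combining trusted and untrusted data is the semi-verified model of Charikar et al. (2017). Robust and list-decodable regression (Candès & Tao, 2005; Karmalkar et al., 2019) can use the teacher alone, under restricted isometry or anti-concentration conditions that we do not impose.

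**Sparse Vectors in Subspaces** Our linearized problem is a denoising problem in the cosparse model (Nam et al., 2013). Theorem 1 combines Maurey's sampling argument (Pisier, 1981) with medians of means. The fourth-order statistic in our algorithm is related to those used to find a sparse vector in a *random* subspace (Hopkins et al., 2016; Mao & Wein, 2021), whereas our subspace is arbitrary. Theorem 3 adds label information to the Bernoulli–Gaussian model of Mao & Wein and adapts the cumulant method of Schramm & Wein (2022).

## 3 ANALYSIS OF LEARNING FROM PARTIALLY EXPERT TEACHERS

Proofs appear in Appendix B. The letters $C,c$ denote positive absolute constants.

### 3.1 KD Setup

**Learning Framework** We observe $n$ i.i.d. pairs $(x,y)\sim\mathcal P$ with $y\in\{1,\dots,K\}$, together with the teacher's probability vectors $\Phi(x)$. The student $\phi_\theta$, $\theta\in\mathbb R^d$, has cross-entropy risk $f(\theta)=-\mathbb E\log\phi_\theta(x)_y$.

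**Assumptions**

*AS1 (Realizability).* The BCPs equal $\phi_{\theta^*}(x)$ and are positive. The Fisher information $H=\mathbb E[gg^\top]$ is nonsingular, where $g=\nabla\log\phi_{\theta^*}(x)_y$.

*AS2 (Local smoothness).* A number $\Lambda\ge\max(d,K,3)$ is known with the following property. In coordinates where $H=I$, the gradient and Hessian of $\theta\mapsto\log\phi_\theta(x)_k$ have norm at most $\Lambda$ for all $x$, all $k$ and all $\|\theta-\theta^*\|\le1/\Lambda$.

*AS3 (Pilot).* We are given $\tilde\theta$, independent of the sample, with $\|H^{1/2}(\tilde\theta-\theta^*)\|^2\le\Lambda/n$.

Any $\sqrt n$-consistent label-only estimator, run on a separate part of the data, supplies such a pilot with high probability for a suitable $\Lambda$.

**PET Model** The teacher is arbitrary. Let $z=H^{-1/2}g$. For a measurable set $B$ of inputs, define

$$\mathcal E(B)=\mathbb E\big[1_{x\notin B}\,D_{KL}(\phi_{\theta^*}(x)\,\|\,\Phi(x))\big],\qquad \Gamma_B=\mathbb E[1_{x\in B}\,zz^\top],$$

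$$\tau(B)=\operatorname{tr}\Gamma_B,\qquad \kappa(B)=\operatorname{tr}(\Gamma_B^2),\qquad \gamma(B)=\sup_{\|S\|_F\le1}\mathbb E\Big[1_{x\in B}\frac{(z^\top Sz)^2}{\|z\|^2}\Big],$$

with $0/0=0$. Thus $\mathcal E(B)$ is the teacher's error outside $B$, and $0\preceq\Gamma_B\preceq I$ is the share of the Fisher information inside $B$.

### 3.2 Risk Analysis

Suppose that $\mathcal E(B)=0$ and that an oracle routes exactly $B$ to the labels. At $\theta^*$, the routed gradient vanishes outside $B$ and equals $-g$ on $B$. The usual M-estimation asymptotics then give excess risk $\tau(B)/(2n)$. In whitened coordinates, $\tau(B)$ is also the label-noise term $\mathbb E[1_BC(x)]$ of Anonymous (2027).

The following estimators receive neither $B$ nor any of its parameters.

**Theorem 1.** *Let AS1–AS3 hold and $n\ge\Lambda^C$. There is an estimator such that, for every teacher and every set $B$, with probability at least $0.9$,*

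$$f(\hat\theta)-f(\theta^*)\le C\,\mathcal E(B)+C\,\frac{1+\kappa(B)}{n}\log^3\Lambda .$$

**Theorem 2.** *Let AS1–AS3 hold and $n\ge\Lambda^C$. There is an estimator, computable in polynomial time from the data and the student's outputs and gradients at $\tilde\theta$, such that for every teacher and every set $B$, with probability at least $0.9$,*

$$f(\hat\theta)-f(\theta^*)\le C\,d\,\mathcal E(B)+C\,\frac{1+\tau(B)\sqrt{\gamma(B)}}{n}\log^{10}\Lambda .$$

### 3.3 Interpreting the Costs

**Proposition 1.** *For every $B$,*

$$\frac{\tau^2}{d}\le\kappa\le\tau\gamma,\qquad \gamma\le\sup_{x\in B,\,y}\frac{z^\top\Gamma_Bz}{\|z\|^2}\le1 .$$

**Self-Influence** Consider a student trained on labels alone. The ratio $z^\top\Gamma_Bz/\|z\|^2$ is the fraction of the asymptotic variance of its prediction at $(x,y)$ that comes from labels in $B$. Hence $\gamma$ is small when predictions on non-expert inputs are mostly determined by expert inputs. For a lookup-table student, $\kappa=\tau$ and our bounds give no gain.

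**A Minority Subpopulation** Take binary logistic regression at $\theta^*=0$ with $d=k+m$ features. Let $\mathbf e_i\in\mathbb R^k$ and $\mathbf e_j\in\mathbb R^m$ be uniformly random basis vectors, and let

$$x=\begin{cases}(\pm\sqrt{k/\pi}\,\mathbf e_i,\ \sqrt m\,\mathbf e_j)&\text{with probability }\pi\quad(\text{the set }B),\\ (0,\ \sqrt m\,\mathbf e_j)&\text{with probability }1-\pi,\end{cases}\tag{1}$$

with a uniform sign. The first $k$ parameters can be learned only from labels. Here $z=\pm x$ and $\Gamma_B=\operatorname{diag}(I_k,\pi I_m)$. Therefore $\tau=k+\pi m$ and $\kappa=k+\pi^2m$, and Proposition 1 gives $\gamma=\kappa/\tau$. For a teacher that is exact outside $B$, the risk bounds multiplied by $n$ are as follows, up to logarithms.

| Method | Knows $B$ | Cost | Cost in (1) for $\pi=m^{-1/4}$, $k=\sqrt m$ |
|---|---|---|---|
| Labels only | no | $d$ | $d$ |
| Oracle routing | yes | $\tau$ | $d^{3/4}$ |
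| Theorem 2 | no | $1+\tau\sqrt\gamma$ | $d^{5/8}$ |
| Theorem 1 | no | $1+\kappa$ | $d^{1/2}$ |

## 4 DISTILLATION BEYOND ROUTING

### 4.1 The Linearized Problem

Near the pilot, teacher predictions become linear equations, and each label gives a noisy vector whose mean is the required correction.

**Definition.** In the *linearized problem* we are given:

- a matrix $A\in\mathbb R^{N\times d}$ with $A^\top A=I$ and nonzero rows $a_i$;
- a teacher vector $t\in\mathbb R^N$;
- $n$ independent *probes* in $\mathbb R^d$ with unknown mean $\vartheta$ and covariance at most $2I$.

Write $P=AA^\top$, $\ell_i=\|a_i\|^2$, $\Gamma(v)=\sum_iv_ia_ia_i^\top$ and $L=1+\log N$. The entrywise product is $\circ$, and $v_B=v\circ1_B$. For $B\subseteq[N]$, put $\Gamma_B=\Gamma(1_B)$, define $\tau(B)$ and $\kappa(B)$ as before, and let

$$\gamma(B)=\sup_{\|S\|_F\le1}\sum_{i\in B}\frac{(a_i^\top Sa_i)^2}{\ell_i},\qquad \varepsilon(B)=\|(t-A\vartheta)_{B^c}\| .$$

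**Proposition 2.** *Let $n\ge CdL^3$. There are two estimators, the second running in polynomial time, such that for every $B$, with probability at least $0.95$, respectively*

$$\text{(a)}\ \ \|\hat\vartheta-\vartheta\|^2\le C\varepsilon^2+\frac{C(1+\kappa)L^3}{n},\qquad \text{(b)}\ \ \|\hat\vartheta-\vartheta\|^2\le Cd\varepsilon^2+\frac{C(1+\tau\sqrt\gamma)L^{10}}{n}.$$

*On the same events, $\|\hat\vartheta-\vartheta\|^2\le C(d+L)/n$.*

### 4.2 Method

Both estimators repeatedly halve a bound on the error. For (a), we show that the parameters compatible with the teacher have local metric entropy $O((1+\kappa)L^2)$, and we use the probes to select among them.

For (b), Algorithm 1 uses products of independent probes to build a filter $T$. The filter nearly preserves the remaining error, and $\|T\|_F^2$ is at most $\tau$ up to logarithms. Filtering therefore reduces the label noise on $B$ from $\operatorname{tr}\Gamma_B$ to $\operatorname{tr}(\Gamma_BTT^\top)$, which is at most $\sqrt{\kappa\tau}\le\tau\sqrt\gamma$ up to logarithms. Soft thresholding (Donoho & Johnstone, 1994) removes the noise outside $B$.

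**Algorithm 1: one halving round, normalized so that $\|\vartheta\|\le1$**

*Input:* guesses $\tau,\gamma$, and averaged probes with covariance at most $s^2I$. Set $c_i=\tau/\ell_i$, $r=\lceil\log_2d\rceil+1$ and $\nu=\nu_0/L^4$, where $\nu_0$ is a small absolute constant.

1. **Trim.** Minimize $\sum_i(1-w_i)t_i^2$, to additive accuracy $1/2$, over $w\in[0,1]^N$ subject to $\sum_iw_i\ell_i\le\tau$ and $\sum_iw_i(a_i^\top Sa_i)^2/\ell_i\le\gamma\|S\|_F^2$ for all $S$. This is a semidefinite program. Put $t'_i=t_i1\{w_i<1/2\}$.
2. **Fix the directions determined by the teacher.** Let $Q_{ij}=c_ic_jP_{ij}^3$ and $V=A^\top QA$. Let $\vartheta'$ minimize $(Av-t')^\top Q(Av-t')$. Let $\Pi$ project onto the eigenvectors of $V$ with eigenvalue at most $10^6\gamma\tau^2$. Put $\vartheta''=(I-\Pi)\vartheta'+\Pi A^\top t'$.
3. **Filter.** For $j=1,\dots,r$, take fresh averaged probes $u,u'$ and form
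$$M=\Pi\,\Gamma\big(c\circ(Au-t')\circ(Au'-t')\big)\,\Pi .$$
Let $F_j$ project onto the eigenvectors of $M$ whose eigenvalues have absolute value at least $\nu$. Put $T=F_r\cdots F_1$.
4. **Threshold.** Over $\lceil CL\rceil$ fresh averaged probes $u$, take the coordinatewise median of
$$A[\vartheta''+T\Pi(u-A^\top t')]-t'.$$
Soft-threshold coordinate $i$ at $b_i=2s\|T^\top a_i\|$ to obtain $\hat e$. Return $A^\top(t'+\hat e)$.

### 4.3 Lower Bounds

To express routing in the linearized problem, take labels $Y\sim\mathcal N(A\vartheta,I_N/n)$. Then $A^\top Y$ is distributed as the mean of $n$ probes with law $\mathcal N(\vartheta,I)$. A fixed routing $\lambda\in[0,1]^N$ gives the estimator $A^\top(\lambda\circ t+(1-\lambda)\circ Y)$.

**Proposition 3.** *(a) For every $A$ and $B$, the smallest worst-case mean squared error of a fixed routing, over teachers with $\varepsilon(B)=0$, is $\tau(B)/n$.*

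*(b) For all integers $1\le k<m$, with $\pi=\sqrt{k/m}$, there are $A$ and $B$ with $N\le3km$, $\kappa=\tau\gamma=2k$ and $\gamma=2\pi/(1+\pi)$ for which the following holds. With probes $\mathcal N(\vartheta,I)$, every estimator has worst-case mean squared error at least $\kappa/(2n)$ over instances with $\varepsilon(B)=0$.*

For the computational bound, fix $0<a<1/3$, and set $\pi=d^{-a}$ and $N=\lceil d/\pi\rceil$. Draw $v$ uniformly from the unit sphere. Given $v$, draw independently

$$x_i=\zeta_iv+(I-vv^\top)g_i\quad(i\le N),\qquad u_j\sim\mathcal N(\rho v,I)\quad(j\le n),$$

where $g_i\sim\mathcal N(0,I)$ and $\zeta_i\sim(1-\pi)\delta_0+\pi\mathcal N(0,1/\pi)$. The design has rows $x_i/\sqrt N$, the target is $\rho v$, the teacher is $t=0$, and $B=\{i:\zeta_i\ne0\}$.

**Theorem 3.** *There is $b=b(a)>0$ such that the following holds for large $d$, $1\le D\le d^b$ and $n\ge d$. Put $\tau_0=\pi d$, $\gamma_0=\pi$ and $\rho^2=c\,\tau_0\sqrt{\gamma_0}/(D^{11}n)$.*

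*(a) With probability $1-o(1)$, whitening the design changes norms by a factor of at most $2$ and gives a linearized problem with $\varepsilon(B)=0$, $\tau(B)\le C\tau_0$ and $\gamma(B)\le C\gamma_0$.*

*(b) Every polynomial map $\hat\vartheta$ of degree at most $D$ in $(x_i)$ and $(u_j)$ satisfies $\mathbb E\|\hat\vartheta-\rho v\|^2\ge\rho^2/2$.*

For polylogarithmic $D$, this matches Proposition 2(b) up to logarithms, while Proposition 2(a) is smaller by a power of $d$. It is evidence of a computational barrier. It is not a proof against all polynomial-time algorithms.

## 5 CONCLUSION

For smooth realizable students, oracle routing is not the limit of learning from a PET. When the teacher is exact outside $B$, its cost $\tau$ can be reduced to $1+\tau\sqrt\gamma$ in polynomial time and to $1+\kappa$ without a time limit, up to logarithms. Neither gain requires uncertainty estimates or knowledge of $B$.

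## REFERENCES

Anonymous. Selective knowledge distillation from partially expert teachers: An SGD analysis. Submitted to *ICLR*, 2027.

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2021.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

S. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors. *STOC*, 2016.

S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

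C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

A. Menon, A. Rawat, S. Reddi, S. Kim, and S. Kumar. A statistical perspective on distillation. *ICML*, 2021.

I. Morad, N. Shlezinger, and Y. Eldar. SGD-based knowledge distillation with Bayesian teachers: Theory and guidelines. *ICLR*, 2026.

S. Nam, M. Davies, M. Elad, and R. Gribonval. The cosparse analysis model and algorithms. *Appl. Comput. Harmon. Anal.*, 2013.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

M. Safaryan, A. Peste, and D. Alistarh. Knowledge distillation performs partial variance reduction. *NeurIPS*, 2023.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

A. Xie, L. Schmidt, and J. Duchi. Two mathematical models of knowledge distillation. *AISTATS*, 2026.

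Y. Zhou. Black-box assisted regression: Phase transitions and minimax optimality. *ICML*, 2026.

# APPENDIX

## A BASIC FACTS AND INEQUALITIES

**Duality.** The maps $S\mapsto(a_i^\top Sa_i/\sqrt{\ell_i})_{i\in B}$ and $w\mapsto\sum_{i\in B}w_ia_ia_i^\top/\sqrt{\ell_i}$ are adjoint. Hence $\gamma(B)$ is the least constant such that

$$\|\Gamma(v)\|_F^2\le\gamma(B)\sum_i\ell_iv_i^2\qquad\text{for all }v\text{ supported on }B.\tag{2}$$

**Schur products.** If $X\preceq X'$ and $Z\succeq0$, then $X\circ Z\preceq X'\circ Z$.

**Medians.** Take $q$ independent variables with a common mean and variance at most $\sigma^2$. By the Chebyshev and Hoeffding inequalities, their median is within $2\sigma$ of the mean with probability at least $1-e^{-q/8}$.

The next lemma is a standard median-of-means selection rule (cf. Lugosi & Mendelson, 2019).

**Lemma 1.** *Let $\mathcal C\subset\mathbb R^d$ be finite, $\delta\le1/2$ and $n'\ge C\log(|\mathcal C|/\delta)$. From $n'$ probes one can find $\hat v\in\mathcal C$, in time polynomial in $|\mathcal C|,n',d$, such that with probability at least $1-\delta$,*

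$$\|\hat v-\vartheta\|\le3\min_{v\in\mathcal C}\|v-\vartheta\|+C\sqrt{\log(|\mathcal C|/\delta)/n'} .$$

*Proof.* For each normalized difference $\omega$ of two elements of $\mathcal C$, estimate $\langle\vartheta,\omega\rangle$ by a median of means $\hat\mu_\omega$. With probability at least $1-\delta$, all errors are at most $\eta=C\sqrt{\log(|\mathcal C|/\delta)/n'}$. Let $\hat v$ minimize $\max_\omega|\langle v,\omega\rangle-\hat\mu_\omega|$. The element $v^*$ nearest to $\vartheta$ has score at most $\|v^*-\vartheta\|+\eta$. Taking $\omega$ along $\hat v-v^*$ gives $\|\hat v-v^*\|\le2\|v^*-\vartheta\|+2\eta$. □

## B DETAILED PROOFS

### B.1 Proof of Proposition 1

We write the proof for the linearized problem. For the population version, replace sums by expectations.

Cauchy–Schwarz gives $\tau^2\le d\kappa$. Taking $v=1_B$ in (2) gives $\kappa\le\gamma\tau$. For $v$ supported on $B$, the inequality $v_iv_j\le(v_i^2+v_j^2)/2$ gives

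$$\|\Gamma(v)\|_F^2=\sum_{i,j\in B}v_iv_j\langle a_i,a_j\rangle^2\le\sum_{i\in B}v_i^2\,a_i^\top\Gamma_Ba_i .$$

Thus $\gamma\le\max_{i\in B}a_i^\top\Gamma_Ba_i/\ell_i$, a bound that does not use $A^\top A=I$. It is at most $1$ because $\Gamma_B\preceq I$. □

### B.2 Proof of Proposition 2

**The halving scheme.** Split the probes into three nearly equal parts. With probability at least $0.99$, the mean $\vartheta_0$ of the first part is within $R_0=C\sqrt{d/n}$ of $\vartheta$. Split the second part into $r=\lceil\log_2d\rceil+1\le2L$ batches, and let $R_j=2^{-j}R_0$.

For each of (a) and (b), we construct a round that depends on guessed parameters and uses one batch. For a suitable guess and a threshold $R_*$, it has the following property:

> (H) If $\|\vartheta_j-\vartheta\|\le R_j$ and $R_j\ge R_*$, then $\|\vartheta_{j+1}-\vartheta\|\le R_j/2$ with conditional probability at least $1-1/(100r)$.

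Run $r$ rounds for each of at most $d^2$ guesses, and apply Lemma 1 to all iterates using the third part. For the suitable guess, some iterate is within $\max(R_*,R_r)$ of $\vartheta$, and $R_r^2\le C/n$. So with probability at least $0.97$, the squared error is at most $C(R_*^2+L/n)$. It is also at most $C(d+L)/n$, because $\vartheta_0$ is a candidate. It remains to prove (H) with the required $R_*$.

#### Part (a)

Fix $\delta=1/200$.

**Lemma 2.** *For $k\ge1$, let $\mathcal S_k$ consist of the vectors $v$ with $\|v\|\le1$ for which some $B$ has $\kappa(B)\le k$ and $\|(Av)_{B^c}\|\le\delta$. Then $\mathcal S_k$ can be partitioned into at most $\exp(CkL^2)$ sets of diameter at most $7\delta$.*

*Proof.* Fix $v\in\mathcal S_k$ with its set $B$, and put $h=Av$. Obtain $g$ from $h_B$ by zeroing the entries of absolute value below $\delta/\sqrt N$. Then $\|g\|\le1$. Since $Ph=h$, we also have $\|Pg-h\|\le2\delta$.

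For $g_j\ne0$, put $m_j=\lceil1/|g_j|\rceil$. Let $Z=\operatorname{sign}(g_j)m_j\mathbf e_j$ with probability $|g_j|/m_j\le g_j^2$, and let $Z=0$ with the remaining probability. Then $\mathbb EZ=g$, and

$$\mathbb E(PZ)_i^2=\sum_j|g_j|m_jP_{ij}^2\le2\,a_i^\top\Gamma_Ba_i .$$

Take $q=\lceil8L\rceil$ groups, each of $p=\lceil64k/\delta^2\rceil$ independent copies of $Z$. Let $\hat h$ be the coordinatewise median of the group averages of $PZ$. Since $Ne^{-q/8}<1$, some realization satisfies

$$|\hat h_i-(Pg)_i|^2\le\frac8p\,a_i^\top\Gamma_Ba_i\qquad\text{for every }i\in[N].\tag{3}$$

Call one such list of $pq$ vectors the *fingerprint* of $v$. It determines $\hat h$. The number of possible fingerprints is at most $(1+2N\lceil\sqrt N/\delta\rceil)^{pq}\le\exp(CkL^2)$.

Suppose that $v'$, with set $B'$ and $h'=Av'$, has the same fingerprint. We sum (3) only over $U=B\cup B'$. Since $\|\Gamma_U\|_F\le2\sqrt k$,

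$$\|(\hat h-Pg)_U\|^2\le\frac8p\operatorname{tr}(\Gamma_U\Gamma_B)\le\frac{16k}{p}\le\frac{\delta^2}4 .$$

The same bound holds for $v'$, so $\|(h-h')_U\|\le5\delta$. Also $\|(h-h')_{U^c}\|\le2\delta$. Hence $\|v-v'\|=\|h-h'\|\le7\delta$. □

The guesses are $k\in\{1,\dots,d\}$, and the suitable one is $k=\max(1,\lceil\kappa(B)\rceil)$. In a round of radius $R$, define

$$\Theta=\{v:\ \|v-\vartheta_j\|\le R,\ \text{and some }B'\text{ has }\kappa(B')\le k,\ \|(t-Av)_{B'^c}\|\le\delta R\}.$$

If $\Theta$ is empty, return $\vartheta_j$. Otherwise fix $v_0\in\Theta$. Taking unions of the associated sets shows that $(\Theta-v_0)/(2R)\subseteq\mathcal S_{4k}$. By Lemma 2, $\Theta$ has a $14\delta R$-net of size $\exp(CkL^2)$.

Apply Lemma 1 to this net. The batch is large enough because $n\ge CdL^3$. If $\varepsilon(B)\le\delta R$, then $\vartheta\in\Theta$, and the resulting error is at most $42\delta R+C\sqrt{kL^3/n}$ with the required probability. This proves (H) with $R_*^2=C(\varepsilon^2+kL^3/n)$.

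#### Part (b)

The guesses are the pairs $(\tau,\gamma)$ for which $\tau$ and $d\gamma$ are integers with $1\le\tau\le d\gamma\le d$. The suitable guess is $\tau=\max(1,\lceil\tau(B)\rceil)$ and $d\gamma=\max(1,\lceil d\gamma(B)\rceil)$. Proposition 1 gives $\tau(B)\le d\gamma(B)$. Hence this guess is allowed, and $\tau\sqrt\gamma\le1+3\tau(B)\sqrt{\gamma(B)}$.

We prove (H) with $R_*^2=C_1(d\varepsilon^2+\tau\sqrt\gamma L^{10}/n)$, where $C_1$ is chosen large after $\nu_0$.

Translate by $\vartheta_j$ and divide by $R=R_j$, so that $\|\vartheta\|\le1$. Group the batch into the $O(L)$ averages that Algorithm 1 needs. Each has covariance at most $s^2I$, with $s^2=CL^2/(nR^2)$. In the new units,

$$\varepsilon^2\le\frac1{C_1d},\qquad \beta:=s^2\tau\sqrt\gamma\le\frac{C}{C_1L^8}.$$

In particular, $\varepsilon$ and $\beta/\nu^2$ can be made smaller than any given constant.

**Step 1.** The vector $1_B$ is feasible, with objective at most $(1+\varepsilon)^2$. Hence $\|t'\|^2\le2(1+\varepsilon)^2+1\le4$. Let $U=B\cup\{i:w_i\ge1/2\}$ and $e=A\vartheta-t'$. Since $1_U\le1_B+2w$,

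$$\tau(U)\le3\tau,\qquad\gamma(U)\le3\gamma,\qquad\|e\|\le3,\qquad\|e_{U^c}\|\le\varepsilon .$$

Apply (2) separately on $U$ and $U^c$, using $\gamma(U^c)\le1$ and $c_i\ell_i=\tau$. For every $v\in\mathbb R^N$, this gives

$$\|\Gamma(c\circ e\circ v)\|_F^2\le6\gamma\tau\sum_{i\in U}c_ie_i^2v_i^2+2\tau\sum_{i\notin U}c_ie_i^2v_i^2 .\tag{4}$$

**Step 2.** The matrix $Q$ is positive semidefinite. Summing (4) over the columns $v$ of $A$ gives

$$e^\top Qe\le6\gamma\tau^2\|e\|^2+2\tau^2\varepsilon^2\le56\gamma\tau^2,$$

where we used $\varepsilon^2\le1/d\le\gamma$. The minimality of $\vartheta'$ and the triangle inequality give $(\vartheta-\vartheta')^\top V(\vartheta-\vartheta')\le224\gamma\tau^2$. Put $\psi=\Pi A^\top e=\Pi(\vartheta-A^\top t')$. Then

$$\|\vartheta-\vartheta''-\psi\|=\|(I-\Pi)(\vartheta-\vartheta')\|\le0.02 .\tag{5}$$

**Step 3.** Write $u=\vartheta+\xi$ and $u'=\vartheta+\xi'$. The mean of $M$ is $\Psi=\Pi\,\Gamma(c\circ e\circ e)\,\Pi\succeq0$, and $\operatorname{tr}\Psi\le\tau\|e\|^2\le9\tau$. For a fixed $h\in\mathbb R^d$, put $v=A\Pi h$. Then

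$$(M-\Psi)h=\Pi\,\Gamma(c\circ e\circ v)(\xi+\xi')+\Pi A^\top(c\circ A\xi\circ A\xi'\circ v).$$

By (4) and $v_i^2\le\ell_i\|h\|^2$, the first term has second moment at most

$$2s^2\big(6\gamma\tau\,h^\top\Psi h+2\tau^2\varepsilon^2\|h\|^2\big).$$

The covariances $\Sigma,\Sigma'$ of $A\xi,A\xi'$ are at most $s^2P$. So the second term has second moment at most

$$v^\top(cc^\top\circ P\circ\Sigma\circ\Sigma')v\le s^4v^\top Qv\le10^6\beta^2\|h\|^2 .$$

Since $\tau\varepsilon^2\le\tau/d\le\gamma$ and $s^2\tau\gamma\le\beta$, we obtain

$$\mathbb E\|(M-\Psi)h\|^2\le C\beta\,(h^\top\Psi h+\|h\|^2).\tag{6}$$

*The filters preserve the signal.* Let $\psi_U=\Pi A^\top e_U$, so that $\|\psi-\psi_U\|\le\varepsilon$. By Cauchy–Schwarz, for all $h$,

$$\langle\psi_U,h\rangle^2\le\Big(\sum_{i\in U}c_i^{-1}\Big)h^\top\Psi h\le3\,h^\top\Psi h .$$

For $h=(\Psi+\nu I)^{-1}\psi_U$, this gives $h^\top(\Psi+\nu I)h\le3$. We have $\psi_U=Mh-(M-\Psi)h+\nu h$ and $\|(I-F_j)M\|\le\nu$. Hence (6) gives

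$$\mathbb E\|(I-F_j)\psi_U\|\le2\nu\|h\|+C\sqrt{\beta/\nu}\le C\sqrt\nu .$$

The $F_j$ are contractions, so telescoping gives $\mathbb E\|\psi_U-T\psi_U\|\le Cr\sqrt\nu$.

*The filters remove most other directions.* Let $\Pi_1$ project onto the eigenvectors of $\Psi$ with eigenvalue above $\nu/4$. Its rank is at most $36\tau/\nu$. For $h\in\ker\Pi_1$, (6) gives

$$\mathbb E\|F_jh\|^2\le\nu^{-2}\,\mathbb E\|Mh\|^2\le\Big(\frac1{16}+\frac{C\beta}{\nu^2}\Big)\|h\|^2\le\frac{\|h\|^2}8 .$$

The contraction $T_{j-1}=F_{j-1}\cdots F_1$ is independent of $F_j$. Splitting its columns by $\Pi_1$ gives

$$\mathbb E\|T_j\|_F^2\le72\tau/\nu+\tfrac14\,\mathbb E\|T_{j-1}\|_F^2 .$$

Since $4^{-r}d\le1\le\tau$, it follows that $\mathbb E\|T\|_F^2\le C\tau/\nu$.

By Markov's inequality, for small enough $\nu_0$, with probability at least $1-1/(200r)$,

$$\|T\psi-\psi\|\le Cr^2\sqrt\nu+2\varepsilon\le0.02,\qquad\|T\|_F^2\le Cr\tau/\nu .\tag{7}$$

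**Step 4.** Condition on a filter satisfying (7). The vectors in this step have mean $\bar e=e+A(\vartheta''+T\psi-\vartheta)$. By (5) and (7), $\|\bar e-e\|\le0.04$.

Coordinate $i$ has variance at most $s^2\|T^\top a_i\|^2$. So with probability at least $1-1/(200r)$, every median is within $b_i$ of $\bar e_i$. Soft thresholding then gives $|\hat e_i-\bar e_i|\le\min(|\bar e_i|,2b_i)$. Since $\kappa(U)\le9\tau\gamma$ and $\|T\|\le1$,

$$\sum_{i\in U}b_i^2=4s^2\operatorname{tr}(\Gamma_UTT^\top)\le12s^2\sqrt{\tau\gamma}\,\|T\|_F\le C\beta\sqrt{r/\nu}\le0.01 .$$

Therefore

$$\|\hat e-e\|\le\|\bar e-e\|+\|\bar e_{U^c}\|+2\|b_U\|\le0.04+(\varepsilon+0.04)+0.2<\tfrac12 .$$

Since $\vartheta=A^\top(t'+e)$, this proves (H). □

### B.3 Proof of Theorems 1 and 2

**Construction.** Use the first $m=\lceil\Lambda^{C_2}\rceil$ inputs, where $C_2$ is a large constant. Let $\omega(\theta)\in\mathbb R^{mK}$ have entries $2\sqrt{\phi_\theta(x_i)_k/m}$, and let $J(\theta)$ be its Jacobian. Define $\omega_\Phi$ in the same way from the teacher. Set

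$$\hat H=J(\tilde\theta)^\top J(\tilde\theta),\qquad A=J(\tilde\theta)\hat H^{-1/2},\qquad t=\omega_\Phi-\omega(\tilde\theta),$$

and discard any zero rows of $A$. Each remaining sample gives a probe $\hat H^{-1/2}\nabla\log\phi_{\tilde\theta}(x)_y$. Let $\vartheta$ be the probe mean, conditionally on the first $m$ inputs. Apply Proposition 2 and return $\hat\theta=\tilde\theta+\hat H^{-1/2}\hat\vartheta$.

A linear reparametrization of the student only rotates this linearized problem, so we analyze it with $H=I$. Put $\Delta=\theta^*-\tilde\theta$, $\rho=\sqrt{\Lambda/n}$ and $\eta=c\Lambda^{-3}$. We choose the exponent in $n\ge\Lambda^C$ so that $n\ge2m$, $\Lambda^3\rho\le\eta$, and Proposition 2 applies. Let $\hat B$ be the set of rows whose input lies in $B$.

**The design.** The gradient of $2\sqrt{\phi_k}$ is $\sqrt{\phi_k}\,\nabla\log\phi_k$, and its Hessian has norm at most $\Lambda^2\sqrt{\phi_k}$. Thus, on the ball of AS2, $\|J\|_F\le\Lambda$ and $J$ is $\Lambda^2$-Lipschitz in Frobenius norm.

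For the rows $a$ of $J(\theta^*)$, consider

$$\sum aa^\top,\qquad\sum_{\hat B}aa^\top,\qquad\sum_{\hat B}\frac{(a\otimes a)(a\otimes a)^\top}{\|a\|^2}.$$

Each is an average of $m$ i.i.d. matrices of Frobenius norm at most $\Lambda^2$. Their means are $I$, $\Gamma_B$, and a matrix of operator norm $\gamma(B)$. By Chebyshev's inequality, with probability at least $0.98$ all three are within $\eta$ of their means in Frobenius norm. On this event, $\|\hat H-I\|\le C\eta$ and $\|A-J(\theta^*)\|_F\le C\Lambda\eta$.

As functions of the rows in $\hat B$, the quantities $\sqrt\tau$ and $\kappa^{1/4}$ are the Frobenius and Schatten-4 norms. The quantity $\sqrt\gamma$ is the operator norm of the matrix with rows $a\otimes a/\|a\|$, and the map $a\mapsto a\otimes a/\|a\|$ is 3-Lipschitz. Therefore

$$\kappa(\hat B)\le C(1+\kappa(B)),\qquad\tau(\hat B)\le C(1+\tau(B)),\qquad\sqrt{\gamma(\hat B)}\le\sqrt{\gamma(B)}+C/d .$$

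Since $\tau(B)\le d$, this gives $\tau(\hat B)\sqrt{\gamma(\hat B)}\le C(1+\tau(B)\sqrt{\gamma(B)})$.

**The probes.** Let $p_k,g_k$ be the probabilities and scores at $\theta^*$, and let $\tilde p_k,\tilde g_k$ be those at $\tilde\theta$. By AS2,

$$\tilde p_k/p_k=1-g_k^\top\Delta+O(\Lambda^2\rho^2),\qquad\tilde g_k=g_k+O(\Lambda\rho).$$

Since $\sum_k\tilde p_k\tilde g_k=0$,

$$\mathbb E\tilde g_y=\mathbb E\sum_k(p_k-\tilde p_k)\tilde g_k=\Delta+O(\Lambda^3\rho^2),\qquad\mathbb E\,\tilde g_y\tilde g_y^\top=I+O(\Lambda^2\rho).$$

Hence the probes have covariance at most $2I$, and $\|\vartheta-\Delta\|\le C\eta\rho$.

**The teacher.** Taylor's theorem now gives $\|\omega(\theta^*)-\omega(\tilde\theta)-A\vartheta\|\le C\eta\rho$. We also have $\sum_k(\sqrt{p_k}-\sqrt{\Phi_k})^2\le D_{KL}(p\|\Phi)$. So by Markov's inequality, $\|(\omega_\Phi-\omega(\theta^*))_{\hat B^c}\|^2\le200\,\mathcal E(B)$ with probability at least $0.98$. Thus

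$$\varepsilon(\hat B)^2\le C\mathcal E(B)+C/(dn).$$

**The risk.** The two events above and the event of Proposition 2 hold together with probability at least $0.9$. Then $h=\hat\theta-\theta^*$ satisfies $\|h\|\le2\|\hat\vartheta-\vartheta\|+C\eta\rho$. The last assertion of Proposition 2 gives $\|h\|\le1/\Lambda$.

Let $X=\log(\phi_{\hat\theta}(x)_y/\phi_{\theta^*}(x)_y)$. Then $|X|\le1$, $\mathbb Ee^X=1$ and $|X-z^\top h|\le\|h\|/2$. Hence

$$f(\hat\theta)-f(\theta^*)=\mathbb E[e^X-1-X]\le\mathbb EX^2\le3\|h\|^2 .$$

Since $L\le C\log\Lambda$ and $\eta^2\rho^2\le1/n$, parts (a) and (b) of Proposition 2 give Theorems 1 and 2. □

### B.4 Proof of Proposition 3

(a) If $\lambda_i>0$ for some $i\in B$, the bias is unbounded as $t_i\to\infty$. Otherwise the estimator is unbiased, with mean squared error $\sum_i(1-\lambda_i)^2\ell_i/n$. The minimum is $\tau(B)/n$, attained at $\lambda=1_{B^c}$.

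(b) Take as rows the $2km+m$ support points of (1), each multiplied by the square root of its probability. Section 3.3 gives the stated parameters. Let $t=0$, and let $\vartheta$ range over $\mathbb R^k\times\{0\}$. Then $\varepsilon(B)=0$, and the task is to estimate an unrestricted $k$-dimensional Gaussian mean. Its minimax risk is $k/n=\kappa/(2n)$. □

### B.5 Proof of Theorem 3

Take $b=\min\{a/2,(1-3a)/13\}$.

**(a)** Let $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$. Standard Gaussian and binomial concentration give the following bounds with probability $1-o(1)$:

- $\frac12I\preceq\hat\Sigma\preceq2I$ and $|B|\le2d$;
- $d/2\le\|x_i\|^2\le2d$ and $\zeta_i^2\le C\pi^{-1}\log d\le\pi d$ for all $i$;
- $\|\sum_{i\in B}g_ig_i^\top\|\le Cd$.

Before whitening, these imply $\tau(B)\le4\pi d$ and $\Gamma_B\preceq4vv^\top+C\pi I$. The bound in B.1 then gives $\gamma(B)\le C\pi$. Multiplying the rows by $\hat\Sigma^{-1/2}$ changes $\tau$ and $\gamma$ by constant factors. The transformed probes $\hat\Sigma^{1/2}u_j$ have covariance at most $2I$ and mean $\vartheta=\hat\Sigma^{1/2}\rho v$. Finally, $A\vartheta=\rho\zeta/\sqrt N$ vanishes outside $B$.

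**(b)** Write $v=O\sigma/\sqrt d$, with $O$ a Haar orthogonal matrix and $\sigma$ uniform on $\{\pm1\}^d$. Rotations preserve degree, so we may condition on $O$ and take $O=I$.

Put $\mu=c_3\pi^{3/2}/D^6$, with $c_3$ a small constant. For large $d$, we have $d^{-1/2}\le\mu\le1/2$, $\pi D\le1/4$ and $\rho^2D\le1$. It suffices to prove

$$(\mathbb E[p\,\sigma_1])^2\le\mu\,\mathbb Ep^2\tag{8}$$

for every polynomial $p$ of degree at most $D$. Indeed, (8) gives $\mathbb E(p-\sigma_1)^2\ge1-\mu$, and rescaling and summing over coordinates gives the theorem.

Call each $x_i$ and each $u_j$ a *block*. Given $v$, the blocks are independent. Each is standard Gaussian on $v^\perp$ and has an independent component along $v$. The law $\chi$ of that component is either $\mathcal N(\rho,1)$ or the law of $\zeta_i$.

*Variance comparison.* Let $\|\cdot\|_2$ be the standard Gaussian $L^2$ norm. We claim that $\|g\|_2\le5D\|g\|_{L^2(\chi)}$ for every univariate polynomial $g$ of degree at most $D$. On such polynomials, differentiation has norm at most $\sqrt D$.

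For $\chi=\mathcal N(\rho,1)$, Taylor expansion shows that translation by $\pm\rho$ has norm at most $e^{\rho\sqrt D}\le e$, which gives the claim.

For the other law, put $\tilde g(y)=g(y/\sqrt\pi)$, so that $\|g\|_{L^2(\chi)}^2=(1-\pi)g(0)^2+\pi\|\tilde g\|_2^2$. The normalized Hermite polynomials have absolute value at most $1$ at the origin. Hence $|\tilde g^{(k)}(0)|\le\sqrt{D+1}\,D^{k/2}\|\tilde g\|_2$. Since $\|y^k\|_2\le k!$, Taylor expansion gives

$$\|g\|_2\le|g(0)|+\sqrt{D+1}\sum_{k\ge1}(\pi D)^{k/2}\|\tilde g\|_2\le5D\|g\|_{L^2(\chi)} .$$

Apply the claim to a centered polynomial of one block and integrate over $v^\perp$. Its variance given $v$ is then at least $\eta=1/(25D^2)$ times its standard Gaussian variance.

*Reduction to cumulants.* Expand $p=\sum_\alpha\hat p_\alpha\prod_iH_{\alpha_i}$ in normalized Hermite polynomials, with one multi-index $\alpha_i$ per block. The Hermite generating function gives

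$$m_{\alpha_i}:=\mathbb E[H_{\alpha_i}\mid v]=h_{|\alpha_i|}\,\frac{v^{\alpha_i}}{\sqrt{\alpha_i!}},\qquad h_k=\int\mathrm{He}_k\,d\chi .$$

For a probe, $h_k=\rho^k$. For a row, $h_k=0$ when $k$ is odd, and for even $k$,

$$h_k=(k-1)!!\,\big[(1-\pi)(-1)^{k/2}+\pi(1/\pi-1)^{k/2}\big].$$

So for a row, $h_1=h_2=h_3=0$ and $h_k^2\le4D^k\pi^{2-k}$ for $4\le k\le D$.

Write $\beta\subseteq\alpha$ if $\beta$ is obtained by zeroing some blocks of $\alpha$. Let $j(\beta)$ be the number of nonzero blocks, and let $m_\alpha=\prod_im_{\alpha_i}$. Centering each factor gives

$$p=\sum_\beta q_\beta(v)\prod_{i:\beta_i\ne0}(H_{\beta_i}-m_{\beta_i}),\qquad q_\beta(v)=\sum_{\alpha\supseteq\beta}\hat p_\alpha\,m_{\alpha-\beta}.$$

Given $v$, terms with different sets of nonzero blocks are orthogonal. For a fixed set, the Gram matrix is a tensor product of matrices that are each at least $\eta I$. By Jensen's inequality,

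$$\mathbb Ep^2\ge\sum_\beta\eta^{j(\beta)}(\mathbb Eq_\beta)^2 .$$

Let $K_\beta$ be the joint cumulant of $\sigma_1$ and the variables $m_{\beta_i}$ with $\beta_i\ne0$. The moment–cumulant formula gives $\mathbb E[\sigma_1m_\alpha]=\sum_{\beta\subseteq\alpha}K_\beta\,\mathbb Em_{\alpha-\beta}$. Thus $\mathbb E[p\sigma_1]=\sum_\beta K_\beta\,\mathbb Eq_\beta$, and Cauchy–Schwarz gives

$$(\mathbb E[p\sigma_1])^2\le\mathbb Ep^2\sum_{|\beta|\le D}\eta^{-j(\beta)}K_\beta^2 .\tag{9}$$

*Counting.* We have $K_0=0$. Suppose that $\beta$ has $j\ge1$ nonzero blocks, of degrees $k_1,\dots,k_j$ with sum $k\le D$. By induction from the same moment–cumulant formula, a joint cumulant of $j+1$ variables bounded by $1$ has absolute value at most $(j+1)^j$. Hence

$$K_\beta^2\le(2D)^{2j}\prod_{l=1}^jh_{k_l}^2d^{-k_l}.$$

Let $\omega$ be the number of coordinates other than $1$ that occur in $\beta$. If $K_\beta\ne0$, two constraints hold.

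- The monomials, including $\sigma_1$, are connected through shared coordinates. Otherwise they split into two independent groups and the cumulant vanishes. Thus $\omega\le\sum_l(k_l-1)$.
- Every coordinate has even total degree, counting $\sigma_1$. Otherwise flipping its sign negates the cumulant. Thus $2\omega\le k-1$.

Since $d\mu^2\ge1$ and $\mu\le1$, these constraints give

$$d^\omega=(d\mu^2)^\omega\mu^{-2\omega}\le(d\mu^2)^{\sum_l(k_l-1)}\mu^{1-k}.$$

For given blocks and degrees, the number of contributing multi-indices is at most $(2D)^k$ times the right-hand side. To see this, choose a list of coordinates of the largest permitted length $\omega$, and assign each of the $k$ positions to that list or to coordinate $1$.

There are $n$ probes and $N\le2d/\pi$ rows. So the sum in (9) is at most $\mu\sum_{j\ge1}W^j$, where

$$W=100D^4\Big[\frac nd\sum_{k\ge1}(2D)^k\mu^{k-2}\rho^{2k}+\frac8\pi\sum_{k\ge4}(2D^2)^k\Big(\frac\mu\pi\Big)^{k-2}\Big].$$

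Both series are geometric with ratio at most $1/2$. Therefore

$$W\le C\Big[\frac{D^5n\rho^2}{d\mu}+\frac{D^{12}\mu^2}{\pi^3}\Big]=C\Big[\frac c{c_3}+c_3^2\Big].$$

Choosing first $c_3$ and then the constant $c$ in $\rho^2$ small enough gives $W\le1/2$. This proves (8). □

## C LIMITATIONS AND FUTURE WORK

- Theorems 1 and 2 are local results that need $n\ge\Lambda^C$. They do not cover overparameterized or misspecified students. The logarithmic factors are not optimized, and we report no experiments.
- Theorem 2 multiplies the teacher's error outside $B$ by $d$, so it needs a very accurate teacher there. We do not know whether polynomial time permits a constant factor at the same rate.
- The lower bounds are proved for the linearized problem and are worst-case statements. Particular designs can admit faster rates. The best polynomial-time rate for $\gamma\le\tau^{-1/2}$ remains open.
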